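\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bbm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[a4paper,margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\Pb}{\mathbbm{P}}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bi}{\mathbf{i}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{The maximal lead of a tagged particle for Brownian motions with one-sided collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Start a Brownian motion at every integer and reflect each one off its left neighbor. A tagged particle then moves with asymptotic velocity one. We determine the exact law of its all-time maximal lead over a point moving with velocity $v>1$. The distribution function is a $q$-Pochhammer symbol with explicit parameters. For initial conditions of density one and arbitrary period it is given, for large arguments, by a product of Selberg type. For the integer initial condition we also show that the tagged particle stays below the line $u+s$, $u>0$, at all times $s\leq t$ with probability $\exp(-(C+o(1))t^{1/3})$, where $C=(3/2)^{2/3}\zeta(5/3)/\Gamma(1/3)$. The proofs rest on a branching process built from the Lambert W function.
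\end{abstract}

\section{Introduction}

The all-time maximum of a Brownian motion with negative drift is exponentially distributed. For a tagged particle in an infinite system of the KPZ universality class no such simple answer is to be expected. Its trajectory is not Markovian in general, and already its law at one time is a Fredholm determinant.

We study Brownian motions $x_n(t)$, $n\in\Z$, in which $x_n$ is reflected to the right off $x_{n-1}$. For the periodic initial condition $x_n(0)=n$, the particle $x_0$ has velocity one, and its fluctuations of order $t^{1/3}$ are governed by the Airy$_1$ process \cite{FSW15a}. Weiss \cite{Wei25} computed the exponential cost for it to be far ahead at one large time. We ask how far ahead it \emph{ever} gets, that is, we ask for the law of
\begin{equation}\label{eqM}
 M_v=\sup_{t\geq0}\big(x_0(t)-vt\big).
\end{equation}

We show that for $v>1$ this law is an elementary infinite product. The reason lies in the Lambert W function, which enters the kernel of \cite{FSW15a} and the rate function of \cite{Wei25} by exchanging two points with the same value of $ye^{-y}$. A linear barrier brings in a second reflection, $y\mapsto2v-y$. The composition of the two is conjugate to the generating function of a branching process, and the law of $M_v$ can be read off at its fixed point. For longer periods the fixed point is replaced by infinitely many periodic orbits. At $v=1$ the branching process becomes critical, which allows us to compute persistence probabilities for barriers lying above the line of slope one.

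The other two fundamental initial conditions are understood. For the Poisson initial condition $x_0(t)-t$ is a Brownian motion \cite{FSW15b}, so $M_v$ is exponential with rate $2(v-1)$. For the packed initial condition only finitely many particles matter, and the supremum is a multiple of the largest eigenvalue of a Laguerre orthogonal ensemble \cite{NR17,FW20}. More generally, FitzGerald and Warren \cite{FW20}, building on \cite{BFPSW09}, described the suprema for finitely many particles by point-to-line last passage times with a determinantal density; see also \cite{Rah26}. Their work is the closest to ours. We are not aware of an earlier evaluation for an infinite deterministic configuration.

Related questions have been studied for the limiting Airy$_1$ process. Ferrari and Liu \cite{FL24} computed its persistence exponent for thresholds $c\geq3/2$, and Chen and Pu \cite{CP26} proved Gumbel fluctuations for its maximum over a long interval. We will meet the function of Ferrari and Liu in the particle system itself, on the whole range $c\geq0$.

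\section{Main Results}

Only particles to the left of $x_0$ influence it, so we write the initial condition as $x_{-k}(0)=-d_k$ with $0=d_0\leq d_1\leq\dots$. The periodic initial condition is $d_k=k$. Let $B_k$, $k\geq0$, be independent standard Brownian motions, with $B_k$ driving $x_{-k}$. For $0\le s\leq s'$ and $k\geq k'\geq0$ set
\begin{equation}
 G(s,k;s',k')=\max_{s=s_{k+1}\leq s_k\leq\dots\leq s_{k'}=s'}\ \sum_{j=k'}^k\big(B_j(s_j)-B_j(s_{j+1})\big).
\end{equation}
As in \cite[Section~2]{FSW15a}, the iterated Skorokhod construction defines the tagged particle by
\begin{equation}\label{eqx0}
 x_0(t)=\sup_{k\geq0}\big(G(0,k;t,0)-d_k\big).
\end{equation}
Given $v>1$, define $\lambda>0$ and $q\in(0,1)$ by
\begin{equation}\label{eqlq}
 \frac\lambda2\coth\frac\lambda2=v,\qquad q=\frac{e^{-\lambda}-1+\lambda}{e^{\lambda}-1-\lambda}.
\end{equation}

\begin{theorem}\label{thmFlat}
For the periodic initial condition, any $v>1$ and any $u\geq0$,
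\begin{equation}\label{eqMain}
 \Pb(M_v\leq u)=\prod_{n=0}^\infty\big(1-q^ne^{-\lambda u}\big).
\end{equation}
\end{theorem}

In other words, $\lambda M_v$ is distributed as $\max_{n\geq0}(E_n+n\log q)$, with independent standard exponential variables $E_n$.

\begin{proposition}\label{propAsy}
Consider the periodic initial condition. For fixed $v>1$,
\begin{equation}\label{eqTail}
 \Pb(M_v>u)=\frac{e^{-\lambda u}}{1-q}+\Or\big(e^{-2\lambda u}\big)\qquad\text{as }u\to\infty.
\end{equation}
As $\e\downarrow0$, the variable $\sqrt{12\e}\,M_{1+\e}+\frac12\log(16\e/3)$ converges in law to the Gumbel distribution $\exp(-e^{-x})$.
\end{proposition}

So $M_{1+\e}$ is of order $\e^{-1/2}\log(1/\e)$, compared with $\e^{-1}$ in the Poisson case, and $M_1=\infty$ almost surely. In the opposite limit $v\to\infty$, both $q$ and $2v-\lambda$ are exponentially small, and we recover the law for a free Brownian motion.

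\begin{remark}
The rate function of \cite[Theorem~2]{Wei25} can be reparametrized as $r^{\mathrm{flat}}(a)=\max_{\mu>0}\mu(1+a-\frac\mu2\coth\frac\mu2)$. Hence $\lambda=\min_{a>v-1}r^{\mathrm{flat}}(a)/(1+a-v)$ is the decay rate suggested by one-time large deviations. These give no information on $q$.
\end{remark}

The same law occurs in the flat TASEP, as the largest delay of a tagged particle relative to a timetable.

\begin{corollary}\label{corTASEP}
Consider the TASEP with jump rate one, started with particles at all even sites, and let $\tau_k$ be the time of the $k$-th jump of a tagged particle. For $v>1$, the variable $\sup_{k\geq0}(\tau_{k+1}/(2v)-k)$ has the distribution function \eqref{eqMain}.
\end{corollary}

Next, say that the initial condition has \emph{period $p$} if $d_{k+p}=d_k+p$ for all $k$, and put $\e_k=d_k-k$ and $\omega=e^{2\pi\I/p}$. With $L_0$ the principal branch of the Lambert W function, define for $|z|\leq1$
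\begin{equation}\label{eqTS}
 X(y)=ye^{1-y},\quad T(z)=-L_0(-z/e)=\sum_{n\geq1}\frac{n^{n-1}}{n!}\Big(\frac ze\Big)^n,\quad S(z)=X\big(2v-T(z)\big).
\end{equation}
Thus $X(T(z))=z$ and $T(1)=1$. Let the functions $\alpha_0,\dots,\alpha_{p-1}$ solve the linear system
\begin{equation}\label{eqalpha}
 \sum_{i=0}^{p-1}\alpha_i(z)\,\omega^{ir}e^{-\e_rT(\omega^iS(z))}=e^{-\e_r(2v-T(z))},\qquad 0\leq r<p.
\end{equation}
To a word $\bi=(i_1,\dots,i_m)$ in the letters $0,\dots,p-1$ we attach the orbit $z_1,\dots,z_{m+1}=z_1$ in the unit disc with $z_{l+1}=\omega^{i_l}S(z_l)$, and the complex numbers
\begin{equation}
 \lambda_\bi=2\sum_{l=1}^m\big(v-T(z_l)\big),\qquad q_\bi=\prod_{l=1}^m\omega^{i_l}S'(z_l),\qquad\alpha_\bi=\prod_{l=1}^m\alpha_{i_l}(z_l).
\end{equation}
Let $\mathcal P$ be the set of words that are not repetitions of a shorter word, taken up to rotation.

\begin{theorem}\label{thmCell}
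Let the initial condition have period $p$ and let $v>1$. The functions $\alpha_i$ and the orbits above exist and are unique. The function $u\mapsto\Pb(M_v\leq u)$ extends from $[0,\infty)$ to an entire function, and for all sufficiently large $u$ it is given by the absolutely convergent product
\begin{equation}\label{eqSelberg}
 \Pb(M_v\leq u)=\prod_{\bi\in\mathcal P}\prod_{n=0}^\infty\big(1-\alpha_\bi\,q_\bi^n\,e^{-\lambda_\bi u}\big).
\end{equation}
\end{theorem}

By analyticity, \eqref{eqSelberg} determines the whole law. It has the form of a Selberg zeta function, and the arrangement of the particles inside a period enters only through the weights $\alpha_\bi$. For $p=1$ the set $\mathcal P$ has a single element.

Our last result concerns the critical velocity $v=1$. For $c\geq0$ let
\begin{equation}\label{eqkappa}
 \kappa(c)=-2\sum_{m=1}^\infty m^{-5/3}\mathrm{Ai}'\big(2m^{2/3}c\big).
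\end{equation}

\begin{theorem}\label{thmCrit}
Consider the periodic initial condition. For any $u>0$ and any continuous $\gamma\colon[0,1]\to[0,\infty)$,
\begin{equation}\label{eqCrit}
\begin{aligned}
 \lim_{t\to\infty}t^{-1/3}\log\Pb\big(x_0(s)\leq u+s+t^{1/3}&\gamma(s/t)\text{ for all }s\leq t\big)\\
 &=-\int_0^1\kappa\Big(\frac{\gamma(r)}{(2r)^{1/3}}\Big)\frac{\D r}{2^{5/3}r^{2/3}}.
\end{aligned}
\end{equation}
For $\gamma=0$ the limit equals $-(3/2)^{2/3}\zeta(5/3)/\Gamma(1/3)\approx-1.04$.
\end{theorem}

For the Poisson initial condition and $\gamma=0$, the same probability decays only like $t^{-1/2}$.

\begin{remark}
Near a large time $s$, the process $(x_0(s)-s)/(2s)^{1/3}$ is approximately an Airy$_1$ process on the time scale $2^{5/3}s^{2/3}$ \cite[Theorem~2.5]{FSW15a}. For $c\geq3/2$, \eqref{eqkappa} is the persistence exponent of that process at level $c$ \cite[Theorem~1.1]{FL24}. This explains the form of \eqref{eqCrit}, although the proof uses neither result. Theorem~\ref{thmCrit} covers a growing number of correlation times and all levels $c\geq0$. We do not treat negative $\gamma$, and we make no claim about the Airy$_1$ process itself, for which the limits are taken in a different order.
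\end{remark}

\section{Finite initial condition}

Let $M_v^{(N)}$ be the supremum \eqref{eqM} in the system consisting of $x_0,\dots,x_{-N+1}$ only, which amounts to restricting \eqref{eqx0} to $k<N$. Since $M_v^{(N)}\uparrow M_v$,
\begin{equation}\label{eqLimit}
 \Pb(M_v\leq u)=\lim_{N\to\infty}\Pb\big(M_v^{(N)}\leq u\big).
\end{equation}
The following formula is an integrated version of the density in \cite{FW20}, written in the Lambert coordinate of \cite{FSW15a}. We prove it directly by Warren's method \cite{War07}. The symbol $[z^j]$ extracts a Taylor coefficient at $0$.

\begin{proposition}\label{propFinite}
Let $g_k(y)=y^ke^{k-d_ky}$ and $W(z)=e^{-2u(v-T(z))}$. For any initial condition, $v>0$ and $u\geq0$,
\begin{equation}\label{eqFinite}
 \Pb\big(M_v^{(N)}\leq u\big)=\det_{0\leq j,k<N}\Big([z^j]\big\{g_k(T(z))-W(z)\,g_k(2v-T(z))\big\}\Big).
\end{equation}
\end{proposition}

\begin{proof}
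The distances $b_k(t)=u+vt-x_{-k}(t)$ satisfy $b_0\leq\dots\leq b_{N-1}$ and $\D b_k=v\,\D t-\D B_k-\D\ell_k$. Here $\ell_{N-1}=0$, and for $k<N-1$ the continuous process $\ell_k$ increases only when $b_k=b_{k+1}$. Define
\[
 f_j(x)=[y^j]\big(e^{-yx}-e^{-(2v-y)x}\big)=\frac{(-x)^j-x^je^{-2vx}}{j!},\qquad
 h(b)=\det_{0\leq j,k<N}\big((-1)^kf_j^{(k)}(b_k)\big).
\]
The function $h$ has four properties.

(i) It vanishes if $b_0=0$, because $f_j(0)=0$.

(ii) If $b_k=b_{k+1}$, then $\partial_kh=0$, because two columns are proportional.

(iii) We have $\sum_k(\frac12\partial_k^2+v\partial_k)h=0$. Indeed, $y^2/2-vy$ is invariant under $y\mapsto2v-y$, so $\frac12f_j''+vf_j'=\frac12f_{j-2}-vf_{j-1}$, with $f_{-1}=f_{-2}=0$. The $k$-th operator therefore multiplies the $k$-th column by a nilpotent matrix $Q$ independent of $k$, and the sum is $h\Tr Q=0$.

(iv) Uniformly on $0\leq b_0\leq\dots\leq b_{N-1}$, we have $h=1+\Or(e^{-vb_0})$. To see this, note that the $(j,k)$ entry is
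\[
 \Id_{j\geq k}\frac{(-b_k)^{j-k}}{(j-k)!}+\Or\big((1+b_k)^Ne^{-2vb_k}\big).
\]
The identity permutation contributes $1+\Or(e^{-vb_0})$. For any other permutation $\sigma$, let $k$ be the largest index that it moves. Then $\sigma(k)<k$, so the factor from column $k$ is exponentially small in $b_k$. Earlier columns give factors $\Or((1+b_k)^N)$ and later ones give bounded factors. The term is thus $\Or(e^{-vb_k})$.

Let $\tau$ be the first time at which $b_0=0$. By It\^o's formula and (ii)--(iv), $h(b(t\wedge\tau))$ is a bounded martingale. In the finite system $x_0(t)=o(t)$, so $b_0(t)\to\infty$ almost surely. By (i) and (iv),
\[
 \Pb\big(M_v^{(N)}<u\big)=\Pb(\tau=\infty)=h(u+d_0,\dots,u+d_{N-1}).
\]
The right hand side is continuous in $u$, so it also equals $\Pb(M_v^{(N)}\leq u)$. Its matrix entries are
\[
 e^{-k}\,[y^j]\,e^{-uy}\big\{g_k(y)-e^{-2u(v-y)}g_k(2v-y)\big\}.
\]
Multiplication by $e^{uy}$ acts on Taylor coefficients as a lower triangular matrix with unit diagonal. The substitution $y=T(z)$ acts as a lower triangular matrix with diagonal $e^{-j}$, which accounts for the factors $e^{-k}$. This gives \eqref{eqFinite}.
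\end{proof}

\section{Periodic initial condition}\label{secFlat}

For $d_k=k$ we have $g_k=X^k$, and the determinant simplifies.

\begin{proposition}\label{propFlat}
For the periodic initial condition, $v\geq1$ and $u\geq0$,
\begin{equation}\label{eqKN}
 \Pb\big(M_v^{(N)}\leq u\big)=\det(\Id-K_N),\qquad K_{jk}=[z^j]\,W(z)S(z)^k,
\end{equation}
where $K_N=(K_{jk})_{0\leq j,k<N}$. The Taylor coefficients of $W$ and $S$ are nonnegative. If $v>1$, then $S(1)<1$, and if $v=1$, then $S(1)=W(1)=1$.
\end{proposition}

\begin{proof}
Formula \eqref{eqKN} is a special case of \eqref{eqFinite}. The coefficients of $W$ are nonnegative because those of $T$ are. Lagrange inversion applied to $S=e^{1-2v}(2v-T)e^T$ gives, for $n\geq1$,
\[
 [z^n]S=\frac{e^{1-2v-n}}n\,[y^{n-1}](2v-1-y)e^{(n+1)y}=2e^{1-2v-n}\frac{(n+1)^{n-2}}{n!}\big(v+(v-1)n\big)>0.
\]
Finally, $S(0)=X(2v)>0$, $S(1)=X(2v-1)$ and $W(1)=e^{-2u(v-1)}$.
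\end{proof}

Thus $K_{jk}$ is the transition probability from $k$ to $j$ of a Galton--Watson process with offspring generating function $S$ and immigration generating function $W$. For $v>1$ the process is subject to killing. The spectrum found below is of the kind known for branching processes \cite{KM66}.

We write $H^2_\rho$ for the Hardy space with orthonormal basis $(z/\rho)^k$, $k\geq0$. We use two standard facts on a trace class operator $K$ \cite{Sim05}. The determinants of the finite sections of $\Id-K$ converge to $\det(\Id-K)$. Moreover, $\det(\Id-\xi K)$ is entire in $\xi$ and equals $\exp(-\sum_m\xi^m\Tr K^m/m)$ near $\xi=0$.

\begin{proof}[Proof of Theorem~\ref{thmFlat}]
Fix $\rho\in(S(1),1)$. The matrix in \eqref{eqKN} represents the operator $Kf=W\cdot(f\circ S)$ in the monomial basis. Since $|S|\leq S(1)$ on the unit disc, $K$ is trace class on $H^2_\rho$ by Lemma~\ref{lemTrace} below. Normalizing the basis is a diagonal conjugation, so \eqref{eqLimit} gives $\Pb(M_v\leq u)=\det(\Id-K)$.

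To locate the fixed point of $S$, let $y_*=\lambda/(e^\lambda-1)\in(0,1)$. By \eqref{eqlq},
\[
 2v-y_*=y_*+\lambda=y_*e^\lambda,
\]
and therefore $X(2v-y_*)=X(y_*)$. So $z_*=X(y_*)$ is the fixed point, and $W(z_*)=e^{-\lambda u}$. From $X'(y)/X(y)=1/y-1$ we get
\begin{equation}\label{eqLogDer}
 \frac{zS'(z)}{S(z)}=\frac{1-1/(2v-y)}{1/y-1},\qquad y=T(z).
\end{equation}
At $z_*$ the numerator is $(e^{-\lambda}-1+\lambda)/\lambda$ and the denominator is $(e^\lambda-1-\lambda)/\lambda$. Hence $S'(z_*)=q$.

The power $K^m$ is composition with the $m$-th iterate $S^{\circ m}$, followed by multiplication with $\prod_{l=0}^{m-1}W\circ S^{\circ l}$. Lemma~\ref{lemTrace} yields
\[
 \Tr K^m=\frac{e^{-m\lambda u}}{1-q^m}=\sum_{n\geq0}\big(q^ne^{-\lambda u}\big)^m.
\]
Consequently $\det(\Id-\xi K)=\prod_{n\geq0}(1-\xi q^ne^{-\lambda u})$ for small $\xi$. Both sides are entire, so we may set $\xi=1$.
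\end{proof}

The lemma just used is the classical holomorphic fixed point formula \cite{AB67,Rue76}.

\begin{lemma}\label{lemTrace}
Let $w$ and $\psi$ be analytic near the disc $|z|\leq\rho$, with $|\psi|<\rho$ on this disc. Then $\psi$ has exactly one fixed point $z_*$ in the disc, and $f\mapsto w\cdot(f\circ\psi)$ is trace class on $H^2_\rho$, with trace $w(z_*)/(1-\psi'(z_*))$.
\end{lemma}

\begin{proof}
The image of the $k$-th basis vector has norm at most $\|w\|_\infty(\|\psi\|_\infty/\rho)^k$, which is summable. The trace is
\[
 \sum_{k\geq0}[z^k]\,w\psi^k=\frac1{2\pi\I}\oint_{|z|=\rho}\frac{w(z)\,\D z}{z-\psi(z)},
\]
and by Rouch\'e's theorem the denominator has a single, simple zero in the disc.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propAsy}]
If $e^{-\lambda u}\leq1/2$, then \eqref{eqMain} gives
\[
 -\log\Pb(M_v\leq u)=\frac{e^{-\lambda u}}{1-q}\big(1+\Or(e^{-\lambda u})\big),
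\]
with an absolute implied constant. This proves \eqref{eqTail}. It also shows that $\lambda M_v+\log(1-q)$ has a Gumbel limit as $q\to1$. For $v=1+\e$, expanding \eqref{eqlq} gives $\lambda=\sqrt{12\e}\,(1+\Or(\e))$ and $1-q=\frac23\lambda(1+\Or(\lambda))$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corTASEP}]
Put $Y_k=\sup_t(G(0,k;t,0)-vt)$, so that $M_v=\sup_k(Y_k-k)$. By \cite[Theorem~2 and Proposition~5(i)]{FW20}, the vector $(Y_k)_{0\leq k<n}$ has the joint law of the last passage times from the points $(1,n-k)$ to the line $i+j=n+1$, in an environment of independent exponential variables of rate $2v$. In the flat TASEP, the $k$-th jump of a particle occurs an exponential time after both this particle and the one ahead have made $k-1$ jumps. This is the same recursion with rate one. Hence $(Y_k)_{k\geq0}$ has the law of $(\tau_{k+1}/(2v))_{k\geq0}$.
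\end{proof}

\section{Initial conditions of arbitrary period}

Now $g_k(y)=X(y)^ke^{-\e_ky}$, with $\e_k$ periodic in $k$. The new ingredient is the invertibility of the matrix in \eqref{eqalpha}. We obtain it from the remainder formula of Abel--Goncharov interpolation \cite{Whi35}.

\begin{proposition}\label{propInv}
For an initial condition of period $p$ and $|z|<1$, the matrix $A_{ir}(z)=\omega^{ir}e^{-\e_rT(\omega^iz)}$, $0\leq i,r<p$, is invertible.
\end{proposition}

\begin{proof}
For $z=0$ it is the Fourier matrix. Let $z\neq0$ and suppose that $\sum_i\nu_iA_{ir}(z)=0$ for all $r$. The points $y_i=T(\omega^iz)$ are distinct and satisfy $|y_i|<1$. Since $g_k(y_i)=z^kA_{i,\,k\bmod p}(z)$, the function $F(x)=\sum_i\nu_ie^{-y_ix}$ satisfies $F^{(k)}(d_k)=0$ for every $k\geq0$. For $x\leq0$, repeated integration gives
\[
 F(x)=(-1)^n\int_x^{d_0}\D s_0\int_{s_0}^{d_1}\D s_1\cdots\int_{s_{n-2}}^{d_{n-1}}\D s_{n-1}\,F^{(n)}(s_{n-1}).
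\]
On the domain of integration $x\leq s_0\leq\dots\leq s_{n-1}\leq n+p$. For $s\leq n+p$ we have
\[
 |y_i^ne^{-y_is}|=|z|^ne^{-s}e^{(n-s)(\Re y_i-1)}\leq e^{2p}|z|^ne^{-s}.
\]
The integral of $e^{-s_{n-1}}$ over all $x\leq s_0\leq\dots\leq s_{n-1}<\infty$ is $e^{-x}$. Thus $|F(x)|\leq e^{2p-x}|z|^n\sum_i|\nu_i|$ for all $n$. It follows that $F$ vanishes on $(-\infty,0]$, and so $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmCell}]
Since $|S|\leq S(1)<1$, Proposition~\ref{propInv} shows that \eqref{eqalpha} defines analytic functions $\alpha_i$ on the open unit disc. Lemma~\ref{lemTrace} gives existence and uniqueness of the orbits. Fix $\rho\in(S(1),1)$ and define on $H^2_\rho$
\[
 \mathcal Kf(z)=W(z)\sum_{i=0}^{p-1}\alpha_i(z)f\big(\omega^iS(z)\big),\qquad Jf(z)=\sum_{r=0}^{p-1}e^{-\e_rT(z)}f_r(z),
\]
where $f_r$ collects the monomials of $f$ with degree congruent to $r$ modulo $p$. The operator $\mathcal K$ is trace class and $J$ is bounded.

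The equation $Jf=F$ is equivalent to $\sum_rA_{ir}(z)f_r(z)=F(\omega^iz)$ for all $i$. As $A^{-1}$ is analytic near $|z|\leq\rho$, this system has a unique solution $f_0,\dots,f_{p-1}\in H^2_\rho$. Uniqueness and the identity $A_{ir}(\omega z)=\omega^{-r}A_{i+1,r}(z)$ force $f_r(\omega z)=\omega^rf_r(z)$, so the solution is of the required form. Hence $J$ is invertible.

By definition $Jz^k=g_k(T(z))$, and by \eqref{eqalpha} $\mathcal KJz^k=W(z)g_k(2v-T(z))$. So \eqref{eqFinite} is the determinant of the $N$-th section of $J(\Id-J^{-1}\mathcal KJ)$. The left factor is lower triangular with unit diagonal and can be dropped. Letting $N\to\infty$,
\[
 \Pb(M_v\leq u)=\det(\Id-J^{-1}\mathcal KJ)=\det(\Id-\mathcal K).
\]
The variable $u$ enters only through the bounded multiplier $W$, so this determinant is entire in $u$.

Expanding $\mathcal K^m$ over words and applying Lemma~\ref{lemTrace} to each term, we find
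\[
 \Tr\mathcal K^m=\sum_{|\bi|=m}\frac{\alpha_\bi e^{-\lambda_\bi u}}{1-q_\bi}.
\]
For any orbit, $x=\max_l|z_l|$ satisfies $x\leq S(x)$. Since $S(x)<x$ on $(z_*,1]$, the orbit lies in $|z|\leq z_*$. By positivity of the coefficients of $S$ and $T$, we get $|q_\bi|\leq q^m$ and $\Re\lambda_\bi\geq m\lambda$. Also $|\alpha_\bi|\leq C^m$, with $C$ independent of $u$. If $pCe^{-\lambda u}<1$, the trace expansion of $\det(\Id-\xi\mathcal K)$ therefore converges absolutely beyond $|\xi|=1$.

Every word is the $l$-fold repetition of a unique primitive word, and a primitive word of length $m$ has $m$ distinct rotations. Regrouping as in \cite{Rue76}, we obtain
\[
 \det(\Id-\mathcal K)=\exp\bigg(-\sum_{\bi\in\mathcal P}\sum_{l\geq1}\frac1l\,\frac{(\alpha_\bi e^{-\lambda_\bi u})^l}{1-q_\bi^l}\bigg).
\]
Expanding the geometric series and summing over $l$ gives \eqref{eqSelberg}.
\end{proof}

\section{Periodic initial condition at the critical velocity}

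In this section $d_k=k$, $v=1$, and $u>0$ is fixed. For $c\geq0$ write $u_t=u+ct^{1/3}$ and
\[
 \Psi_c(r)=\int_0^r\kappa\Big(\frac c{(2x)^{1/3}}\Big)\frac{\D x}{2^{5/3}x^{2/3}}.
\]
We first truncate the number of particles instead of the time.

\begin{proposition}\label{propCrit}
Let $c\geq0$, and let $t\to\infty$ with $N/t\to r\in(0,\infty)$. Then
\[
 t^{-1/3}\log\Pb\big(M_1^{(N)}\leq u_t\big)\to-\Psi_c(r).
\]
\end{proposition}

\begin{proof}
We use Proposition~\ref{propFlat} with $u_t$ in place of $u$. All entries of $K$ are positive and its columns sum to one. The columns of $K_N$ thus sum to less than one, and
\begin{equation}\label{eqLoops}
 -\log\Pb\big(M_1^{(N)}\leq u_t\big)=\sum_{m\geq1}\frac1m\Tr K_N^m.
\end{equation}
This is the mass of the loops of the branching process that stay below $N$, in the sense of \cite{LeJ11}. Define a measure on $[0,\infty)^m$ by
\[
 \mu_{m,t}=t^{-1/3}\sum_{k_1,\dots,k_m\geq0}K_{k_mk_1}K_{k_1k_2}\cdots K_{k_{m-1}k_m}\,\delta_{(k_1,\dots,k_m)/t},
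\]
so that $t^{-1/3}\Tr K_N^m=\mu_{m,t}([0,N/t)^m)$.

\emph{Laplace transform.} Let $\beta_1,\dots,\beta_m\geq0$ with $\beta_m>0$, and put $\bar\beta=\sum_l\beta_l$. Multiplying the $k$-th coefficient of $f$ by $e^{-\beta k/t}$ replaces $f(z)$ by $f(e^{-\beta/t}z)$. All coefficients being nonnegative, the Laplace transform $\widehat\mu_{m,t}(\beta)$ is therefore $t^{-1/3}$ times the trace of the operator
\[
 f\mapsto\Big(z_1\mapsto f(z_{m+1})\prod_{l=1}^mW(z_l)\Big),\qquad z_{l+1}=e^{-\beta_l/t}S(z_l).
\]
Lemma~\ref{lemTrace} applies with $e^{-\beta_m/t}<\rho<1$. The periodic orbit $z_{m+1}=z_1$ lies in $(0,1)$, so we can write $z_l=X(1-\eta_l)$ with $\eta_l\in(0,1)$. In terms of $V(\eta)=-\log X(1-\eta)=-\eta-\log(1-\eta)$, the orbit equations and their sum read
\begin{equation}\label{eqOrbit}
 V(\eta_{l+1})=V(-\eta_l)+\frac{\beta_l}t,\qquad\sum_{l=1}^m\big(V(\eta_l)-V(-\eta_l)\big)=\frac{\bar\beta}t.
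\end{equation}
Here
\[
 V(\eta)-V(-\eta)=\log\frac{1+\eta}{1-\eta}-2\eta=\frac23\eta^3+\frac25\eta^5+\dots.
\]
By \eqref{eqLogDer}, the derivative of $z_1\mapsto z_{m+1}$ at the fixed point is $\prod_l(1-\eta_l)/(1+\eta_l)$. With $H=\sum_l\eta_l$ we arrive at
\begin{equation}\label{eqLaplace}
 \widehat\mu_{m,t}(\beta)=t^{-1/3}\frac{e^{-2u_tH}}{1-e^{-2H-\bar\beta/t}}.
\end{equation}

\emph{Limit for fixed $m$.} By \eqref{eqOrbit}, the largest $\eta_l$ is of exact order $t^{-1/3}$, and the numbers $V(\eta_l)$ differ from each other by $\Or(1/t)$. Since $V(\eta)\sim\eta^2/2$, all ratios of the $\eta_l$ tend to one. Hence $t^{1/3}\eta_l\to\eta:=(3\bar\beta/(2m))^{1/3}$, and
\[
 \widehat\mu_{m,t}(\beta)\to\frac{e^{-2cm\eta}}{2m\eta}.
\]
To invert this, consider the positive function
\[
 \varrho_m(x)=-(2mx)^{-2/3}\mathrm{Ai}'\big((2m)^{2/3}cx^{-1/3}\big)=\frac1{2\pi\I}\int\xi\,e^{\frac23mx\xi^3-2cm\xi}\,\D\xi,
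\]
where the contour runs upwards along the rays $\arg\xi=\mp\pi/3$. Using Fubini's theorem and closing the contour to the right around the pole $\xi=\eta$,
\[
 \int_0^\infty e^{-\bar\beta x}\varrho_m(x)\,\D x=\frac1{2\pi\I}\int\frac{\xi e^{-2cm\xi}\,\D\xi}{\bar\beta-\frac23m\xi^3}=\frac{e^{-2cm\eta}}{2m\eta}.
\]
By the continuity theorem for Laplace transforms, $\mu_{m,t}$ converges vaguely to the image of $\varrho_m(x)\D x$ under $x\mapsto(x,\dots,x)$. This measure does not charge the boundary of a cube $[0,r]^m$, so
\begin{equation}\label{eqTraceLim}
 t^{-1/3}\Tr K_N^m\to\int_0^r\varrho_m(x)\,\D x.
\end{equation}

\emph{Uniform bound.} Take $\beta=(0,\dots,0,1)$. Then $\eta_1>\dots>\eta_m$ by \eqref{eqOrbit}, and $\eta_1\leq(3/(2t))^{1/3}$ is small uniformly in $m$. For $t$ above a threshold independent of $m$, the second equation in \eqref{eqOrbit} gives $\eta_1\geq(mt)^{-1/3}$. The first one gives $\eta_{l+1}=\eta_l-\frac23\eta_l^2+\Or(\eta_l^3)$ for $l<m$, and so $1/\eta_{l+1}\leq1/\eta_l+1$. Therefore
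\[
 H\geq\sum_{l=0}^{m-1}\frac1{(mt)^{1/3}+l}\geq\log(1+\theta),\qquad\theta=m^{2/3}t^{-1/3}.
\]
Put $\nu=\min(2u,1)$. By \eqref{eqLaplace},
\[
 t^{-1/3}\Tr K_N^m\leq e^{N/t}\,\widehat\mu_{m,t}(\beta)\leq e^{N/t}\,t^{-1/3}\,\frac{1+\theta^{-1}}{(1+\theta)^{2u}}\leq e^{N/t}t^{-1/3}\big(\theta^{-\nu}+\theta^{-1}\big),
\]
which is at most $2e^{N/t}m^{-2\nu/3}$. By dominated convergence we may insert \eqref{eqTraceLim} into \eqref{eqLoops}. Since $\sum_m\frac1m\int_0^r\varrho_m=\Psi_c(r)$, the proof is complete.
\end{proof}

To pass to a finite time horizon we cut space-time into strips along the characteristics. A \emph{path} $\pi$ consists of an integer $k\geq0$ and times $0=s_{k+1}\leq\dots\leq s_0$. It visits the points $(s,j)$ with $0\le j\le k$ and $s_{j+1}\leq s\leq s_j$, and it has the weight
\[
 Z(\pi)=\sum_{j=0}^k\big(B_j(s_j)-B_j(s_{j+1})\big)-k-s_0.
\]
By \eqref{eqx0}, $x_0(s)-s$ is the supremum of $Z$ over the paths with $s_0=s$. Let $R(\pi)$ be the smallest interval containing $(s+j)/t$ for all visited points. It contains $k/t$ and $s_0/t$. For a closed interval $I$ and $0<\delta<1$, define the events
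\[
\begin{aligned}
 A_c(I)&=\{Z(\pi)\leq u+ct^{1/3}\text{ whenever }R(\pi)\subset I\},\\
 \Omega_\delta&=\{Z(\pi)\leq0\text{ whenever }\min R(\pi)\leq2\text{ and }|R(\pi)|\geq\delta\}.
\end{aligned}
\]

\begin{proof}[Proof of Theorem~\ref{thmCrit}]
We use three facts. First, events $A_c(I)$ for intervals with disjoint interiors are independent, as they depend on disjoint Brownian increments. Second, the Gaussian variables $Z(\pi)$ have nonnegative covariances. By Slepian's inequality \cite{Sle62}, applied to countable dense sets of paths, the probability of a finite intersection of the above events is at least the product of their probabilities. Third, $\Pb(\Omega_\delta)\to1$ by Lemma~\ref{lemWander} below.

We claim that for $0\leq r<r'\leq2$,
\begin{equation}\label{eqStrip}
 \lim_{t\to\infty}t^{-1/3}\log\Pb\big(A_c([r,r'])\big)=-\big(\Psi_c(r')-\Psi_c(r)\big).
\end{equation}
The event $F_N=\{M_1^{(N)}\leq u_t\}$ constrains exactly the paths with $k<N$. Hence
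\[
 F_{\lfloor r't\rfloor+1}\subset A_c([0,r']),\qquad A_c([0,r'])\cap\Omega_\delta\subset F_{\lfloor(r'-\delta)t\rfloor}.
\]
Proposition~\ref{propCrit}, followed by $\delta\to0$, proves \eqref{eqStrip} for $r=0$. For $r>0$ and $\delta<r'-r$ we have
\[
 A_c([0,r+\delta])\cap A_c([r,r'])\cap\Omega_\delta\ \subset\ A_c([0,r'])\ \subset\ A_c([0,r])\cap A_c([r,r']).
\]
Slepian's inequality on the left and independence on the right give
\[
 \frac{\Pb(A_c([0,r']))}{\Pb(A_c([0,r]))}\leq\Pb\big(A_c([r,r'])\big)\leq\frac{\Pb(A_c([0,r']))}{\Pb(A_c([0,r+\delta]))\,\Pb(\Omega_\delta)},
\]
and \eqref{eqStrip} follows from the case $r=0$.

Let $E$ be the event in \eqref{eqCrit}. It says that $Z(\pi)\leq u+t^{1/3}\gamma(s_0/t)$ for all paths with $s_0\leq t$. Divide $[0,1]$ into closed intervals $I_1,\dots,I_n$ of equal length. Let $c_l^-$ and $c_l^+$ be the minimum and maximum of $\gamma$ on $I_l$, and let $I_l^\delta$ be the closed $\delta$-neighborhood of $I_l$ in $[0,\infty)$. As $s_0/t\in R(\pi)$,
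\[
 \Omega_\delta\cap\bigcap_{l=1}^nA_{c_l^-}(I_l^\delta)\ \subset\ E\ \subset\ \bigcap_{l=1}^nA_{c_l^+}(I_l).
\]
Again use Slepian's inequality on the left and independence on the right. Apply \eqref{eqStrip}, then let $\delta\to0$ and finally $n\to\infty$. Since $\kappa$ is bounded and continuous on $[0,\infty)$, both bounds converge to the right hand side of \eqref{eqCrit}. The value for $\gamma=0$ follows from $\mathrm{Ai}'(0)=-3^{-1/3}/\Gamma(1/3)$.
\end{proof}

\begin{lemma}\label{lemWander}
For every $0<\delta<1$, we have $\Pb(\Omega_\delta)\to1$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $\theta=\delta/16$ and let $\sigma_1,\sigma_2$ be the two numbers $1+\theta^2\pm\theta$, in either order. Then $\sigma_1\sigma_2>1$. By Brownian scaling, $\sup_{k,s}(G(0,k;s,0)-\sigma_1k-\sigma_2s)$ has the law of $\sigma_1M_{\sigma_1\sigma_2}$, which has an exponential tail by Theorem~\ref{thmFlat}.

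Take a union bound over the integers $s,k,k'\leq n$, and treat real $s$ through
\[
 G(s,k;s',k')\leq G(\lfloor s\rfloor,k;s',k')+|B_k(s)-B_k(\lfloor s\rfloor)|.
\]
By the Borel--Cantelli lemma, almost surely for all large $n$, we have $G(s,k;s',k')\leq\sigma_1\Delta k+\sigma_2\Delta s+\sqrt n$ for all $s\leq s'\leq n$ and $k'\leq k\leq n$, where $\Delta k=k-k'$ and $\Delta s=s'-s$. Using both orders of $\sigma_1,\sigma_2$, this becomes
\begin{equation}\label{eqShape}
 G(s,k;s',k')-\Delta k-\Delta s\leq-\theta|\Delta k-\Delta s|+\theta^2(\Delta k+\Delta s)+\sqrt n.
\end{equation}

Let $t\geq1$ and let $\pi$ be a path as in the definition of $\Omega_\delta$. Put $D=t|R(\pi)|$ and $n=\lceil t\max R(\pi)\rceil$. Then $k,s_0\leq n$ and $\delta t\leq n\leq3t+D\leq4D/\delta$. Cut $\pi$ at two points where $s+j$ is minimal and maximal. The middle piece has $|\Delta k-\Delta s|=D$. Summing \eqref{eqShape} over the three pieces,
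\[
 Z(\pi)\leq-\frac{\theta\delta}4n+2\theta^2n+3\sqrt n=-\frac{\delta^2}{128}n+3\sqrt n.
\]
Since $n\geq\delta t$, almost surely $\Omega_\delta$ holds for all large $t$.
\end{proof}

\end{document}
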